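# Lower Bounds for Clustering under the Sampling Property

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of the sampling property of Ackermann, Blömer, and Sohler. A dissimilarity measure has this property if an exact 1-median of $m$ random input points is, with constant probability, a $(1+\frac{\epsilon}{3})$-approximate 1-median of the whole input. For every such measure, their randomized algorithm finds a $(1+\epsilon)$-approximate $k$-median clustering of $n$ points in time $n2^{O(mk\log(mk/\epsilon))}$.

Our main result is that this exponent is optimal, up to a constant factor, for large $k$. Assume the randomized Gap Exponential Time Hypothesis. Then for every small $\epsilon$ and every $m$ above a constant multiple of $\epsilon^{-2}$, there is an explicit metric with sample size $m$ in which a $(1+\epsilon)$-approximation requires time $k^{\Omega(mk)}$.

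We also prove two unconditional bounds for algorithms that obtain new centers only from the 1-median subroutine. In the same range of $\epsilon$ and $m$, a randomized algorithm needs $k^{\Omega(m)}$ calls for every $k\ge2$, while $(k/\epsilon)^{O(m)}$ calls suffice for metrics. For sufficiently large $m$, a deterministic algorithm whose calls involve $n^{o(1)}$ objects each needs $n^{\Omega(m)}$ calls, even for $k=1$.

## 1 Introduction

In center-based clustering, a large collection of objects is summarized by a few representatives. The quality of the summary is judged by a dissimilarity measure, and this measure changes from one application to the next. It is therefore useful to have algorithms that depend on one checkable property of the measure and on nothing else.

Ackermann, Blömer, and Sohler [1] found such a property. If a good center for a single cluster can be computed from a small random sample, then $k$-median has a linear time approximation scheme. The algorithm, which goes back to Kumar, Sabharwal, and Sen [17], draws a larger sample and guesses which $m$ of its points belong to the next cluster. It does so $k$ times.

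For fixed accuracy, each guess ranges over $k^{\Theta(m)}$ subsets, and the $k$ guesses are nested. The algorithm also depends on randomness. One might hope that a more careful use of the same property avoids some of these costs. In this paper we give a lower bound for each of the three.

### 1.1 Related work.

The journal version [2] of [1] states the running time as $n2^{O(mk\log(mk/\epsilon))}$. The framework covers doubling metrics, Mahalanobis distances, and the Kullback-Leibler divergence on distributions bounded away from zero. It has since been applied to Fréchet and Hausdorff distances [22] and to submetrics of $\ell_1$ [7]. Particular measures admit faster algorithms. In doubling metrics, for example, near-linear time is possible for arbitrary $k$ [9].

For general metrics, the Gap Exponential Time Hypothesis (Gap-ETH) rules out approximation schemes parameterized by $k$ [10], even with running time $f(k)N^{o(k)}$ on inputs of size $N$ [20]. These hard instances therefore do not have constant sample size. For Euclidean $k$-means, Karthik and Minzer [16] exclude time $2^{(k/\epsilon)^{1-\beta}}$ for every $\beta>0$, under a hypothesis they call Almost ETH. These results leave open whether every fixed measure with the sampling property admits time $2^{O(k)}n$ for fixed $\epsilon$.

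Deterministic approximation schemes are known for Euclidean clustering [11]. Chang [8] and Costa and Farokhnejad [12] prove lower bounds for deterministic algorithms in general metrics. Their bounds count distance queries between input points and are thus at most quadratic in $n$.

### 1.2 The $k$-median problem and the sampling property.

Let $\mathrm D$ be a dissimilarity measure on a ground set $\Delta$. For a multiset $P$ of $n$ objects and a set $C\subseteq\Delta$, write
$$\mathrm D(P,C)=\sum_{p\in P}\min_{c\in C}\mathrm D(p,c).$$
The minimum over all $C$ with $|C|\le k$ is $opt_k(P)$. A *sample* of $P$ consists of independent uniform draws. Logarithms are to base 2.

Following [1], $\mathrm D$ has the *$[\gamma,\delta]$-sampling property with sample size $m$* if:

a) An optimal 1-median $\Gamma(S)$ of any multiset $S$ can be computed in time depending only on $|S|$.

b) For every finite multiset $P$, a sample $S$ of size $m$ satisfies $\mathrm D(P,\Gamma(S))\le(1+\gamma)\,opt_1(P)$ with probability at least $1-\delta$.

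The algorithm of [1] assumes this property with $\gamma=\epsilon/3$. All our examples are metrics, and they satisfy (b) for all optimal 1-medians of $S$ simultaneously.

A *black-box algorithm* is given $\mathrm D$ and $\Gamma$ as oracles, with the promise that (b) holds. It starts out holding the objects of $P$. It may evaluate $\mathrm D$ on objects it holds. It may also *call* $\Gamma$ on any multiset of them, after which it holds the answer too. Its output must consist of objects it holds. We count only calls, in the worst case. The algorithm of [1] is of this kind.

Randomized algorithms must succeed with probability at least $2/3$.

### 1.3 Our results.

Our main theorem applies to arbitrary algorithms, including those designed for the particular metric.

**Theorem 1.1.** *Assume randomized Gap-ETH. There are constants $c,\lambda,\epsilon_0>0$ such that the following holds for all $0<\epsilon\le\epsilon_0$, $0<\delta<1$, and $m\ge\lambda\epsilon^{-2}\log\frac2\delta$. There is an explicit countable metric space such that:*

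*a) It has the $[\frac\epsilon3,\delta]$-sampling property with sample size $m$, where a finite field operation counts as one step.*

*b) No randomized algorithm computes a $(1+\epsilon)$-approximation of its $k$-median problem, with $k$ part of the input, in time $k^{cmk}$ times a polynomial in the input length.*

The other two theorems need no complexity assumption.

**Theorem 1.2.** *There are constants $c,\lambda>0$ such that the following holds for all $k\ge2$, $0<\epsilon\le\frac1{10}$, $0<\delta<1$, and $m\ge\lambda\epsilon^{-2}\log\frac2\delta$. Suppose a randomized black-box algorithm computes a $(1+\epsilon)$-approximation of $k$-median in every finite metric having the $[\frac\epsilon3,\delta]$-sampling property with sample size $m$. Then it makes at least $k^{cm}$ calls on some input of size $O(km/\epsilon)$.*

**Theorem 1.3.** *There is a constant $\lambda$ such that the following holds for all $0<\gamma\le\epsilon\le\frac12$, $\theta,\delta\in(0,1)$, and $m\ge\lambda(\theta\gamma)^{-2}\log\frac2{\theta\gamma\delta}$. Suppose a deterministic black-box algorithm computes a $(1+\epsilon)$-approximate 1-median in every finite metric having the $[\gamma,\delta]$-sampling property with sample size $m$. Suppose also that each call contains at most $s(n)=n^{o(1)}$ distinct objects. Then, for all large $n$, it makes more than $n^{(1-\theta)\gamma m/\epsilon}$ calls on some input of size $n$.*

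The restriction $m=\Omega(\epsilon^{-2})$ is natural for metrics. For small constant $\delta$, a two-point metric already needs this many samples, since its median tells the direction of the bias of a coin.

Some limit on the calls in Theorem 1.3 is necessary, because $\Gamma(P)$ solves the problem. Condition (a) allows $\Gamma$ to take time $2^{|S|}$, and in that case every polynomial time algorithm obeys our limit.

### 1.4 Consequences for clustering algorithms.

Under their respective assumptions, the theorems give the following picture.

- For fixed $\epsilon$ and $m$ and growing $k$, the exponent in the running time of [2] is optimal up to an absolute constant factor. In particular, the sampling property does not yield time $2^{O(k)}n^{O(1)}$.
- For fixed $\epsilon$ and $\delta\le\frac12$, randomized black-box algorithms for metrics need $k^{\Theta(m)}$ calls. The upper bound is Proposition 3.1.
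- The framework has no black-box derandomization with running time $f(k,\epsilon,m)\,n^{O(1)}$. Trying all $n^m$ samples gives a deterministic $(1+\gamma)$-approximation, and Theorem 1.3 with $\epsilon=\gamma$ shows that the exponent $m$ is asymptotically optimal for this guarantee.

### 1.5 Our techniques.

For Theorem 1.1 we need centers that each encode $\Theta(m\log k)$ bits of a hard problem but can be learned from $m$ points. Our centers are polynomials of degree $\Theta(m)$ over a field of size $\Theta(k)$. We place the vertices of a graph at random on $\Theta(m\log k)$ parallel lines in the affine plane. We then show that a fixed vertex cover can almost be partitioned into at most $k$ polynomial curves.

For the black-box bounds we hide the good centers behind decoys that are equally good on the queried multisets. Against a deterministic algorithm, the decoys are created as the calls arrive. The difficulty is to keep condition (b) true for every multiset, whatever the algorithm asks later. We do this with an online container lemma.

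### 1.6 Organization.

Section 2 proves Theorem 1.1. Section 3 treats black-box algorithms. Section 4 discusses extensions and remaining gaps.

## 2 Running time for $[\gamma,\delta]$-sampleable metrics

### 2.1 Sampling in metrics with few distances.

Let $\mu$ and $\hat\mu$ denote the uniform distributions on a multiset $P$ and on its sample $S$. Write $\mathrm D(\mu,x)=\mathrm D(P,x)/|P|$, and define $\mathrm D(\hat\mu,x)$ likewise.

**Lemma 2.1.** *Let $\mathrm D$ be a metric whose nonzero distances are at least 1. If $opt_1(P)<|P|/4$, then with probability at least $1-e^{-m/8}$ a sample of size $m$ has a unique optimal 1-median, and it is optimal for $P$.*

*Proof.* Since $\mathrm D(\mu,x)\ge1-\mu(x)$ for all $x$, some $z$ has $\mu(z)>\frac34$. By Hoeffding's inequality, $\hat\mu(z)>\frac12$ with the stated probability. For any distribution $\nu$, the triangle inequality gives
$$\mathrm D(\nu,x)-\mathrm D(\nu,z)\ge(2\nu(z)-1)\,\mathrm D(x,z).$$
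Apply this to $\mu$ and to $\hat\mu$. □

We use the following standard fact (see [18]). For a set family of VC dimension $d$, with probability at least $1-\delta$, all its members $F$ satisfy
$$|\mu(F)-\hat\mu(F)|=O\Big(\sqrt{(d+\log(2/\delta))/m}\Big).$$

**Lemma 2.2.** *Let $0<\rho<1$, and let $\mathrm D$ be a metric with values in $\{0,1,1+\rho,2\}$. Let the closed balls of radius $1$ and of radius $1+\rho$ have VC dimension $d_1$ and $d_2$, respectively. For an absolute constant $\lambda_0$, condition (b) holds for all optimal 1-medians of the sample whenever*
$$m\ge\lambda_0\gamma^{-2}\big(\rho^2d_1+d_2+\log\tfrac2\delta\big),\qquad 0<\gamma\le1 .$$

*Proof.* By Lemma 2.1 we may assume $opt_1(P)\ge|P|/4$. We have
$$\mathrm D(y,x)=2-\mathbf 1[y=x]-\rho\,\mathbf 1[\mathrm D(y,x)\le1]-(1-\rho)\,\mathbf 1[\mathrm D(y,x)\le1+\rho].$$
Apply the fact above to the singletons and to both families of balls. With probability at least $1-\delta$ we get $|\mathrm D(\mu,x)-\mathrm D(\hat\mu,x)|\le\gamma/8$ for all $x$. Every minimizer for $\hat\mu$ is then within $\gamma/4$ of the minimum for $\mu$, and this minimum is at least $\frac14$. □

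All distance functions constructed below are symmetric, with nonzero values in $[1,2]$. Hence they are metrics.

### 2.2 The metric.

Fix $0<\rho<1$ and an integer $r\ge5$. For every prime $q$, the space $\Delta_{\rho,r}$ contains two kinds of objects, each labelled with $q$:

- the *pairs* $\{u,v\}$ of distinct points of $\mathbb F_q^2$;
- the *polynomials* over $\mathbb F_q$ of degree less than $r$.

A polynomial $f$ *hits* a pair over the same field if one of the two points has the form $(i,f(i))$. Two distinct objects are at distance 1 if both are polynomials, or if one hits the other. All other distinct objects are at distance $1+\rho$.

**Lemma 2.3.** *The space $\Delta_{\rho,r}$ satisfies condition (a). For an absolute constant $\lambda_1$, it satisfies (b) whenever $0<\gamma\le 1$ and $m\ge\lambda_1\gamma^{-2}(\rho^2r+\log\frac2\delta)$.*

*Proof.* Let $S$ be a multiset. As a center, a pair outside $S$ is no better than an arbitrary polynomial.

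Now let $f$ be a polynomial outside $S$, and consider the points on its graph that occur in pairs of $S$. If there are at least $r$, then any $r$ of them determine $f$. If there are fewer, then any polynomial through all of them is at least as good as $f$.

So it suffices to try the members of $S$, one fixed polynomial, and one interpolating polynomial for each set of at most $r$ occurring points that admits one. For fixed $r$, the number of field operations is bounded in terms of $|S|$.

For (b) we use Lemma 2.2. Here $d_2=0$. To bound $d_1$, we count the traces of unit balls on $d\ge r$ objects.

The trace of the ball around a polynomial is determined by which of at most $2d$ points lie on its graph. By interpolation there are at most $\sum_{i\le r}\binom{2d}{i}\le(2ed/r)^r$ possibilities.

Among $d$ polynomials, at most $1+d+(r-1)\binom d2\le rd^2$ subsets arise as the set of those passing through a point. Hence the balls around pairs have at most $d+r^2d^4$ traces.

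Shattering therefore requires $2^d\le(2ed/r)^r+d+r^2d^4$, which gives $d_1=O(r)$. □

### 2.3 Comparison of our construction and earlier reductions.

Encoding a covering problem by two distance values goes back to Guha and Khuller [15]. The parameterized reductions in [10, 20] start from groups of clauses and introduce a center for every assignment to a group. With $k$ groups of size $L$, this leads to a bound of the form $2^{\Omega(kL)}$. But then $2^{\Theta(L)}$ centers compete for the same points, and the natural sample size is proportional to $L$. The factor $\log k$ is lost.

In our construction a center also makes $L$ choices, but two centers share only $O(L/\log k)$ of them. The grouping is not fixed in advance and depends on the solution. The same logarithmic gain occurs in the theorem of Eisenstat and Angluin [14] that $k$-fold unions from a family of VC dimension $d$ can have VC dimension $\Omega(dk\log k)$.

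### 2.4 Packing polynomials into random sets.

Let $r\le L\le q$. A *$t$-pattern* is a tuple $W=(W_0,\dots,W_{L-1})$ of $t$-element subsets of $\mathbb F_q$. It *contains* a polynomial $f$ if $f(i)\in W_i$ for all $i<L$. Two polynomials are *disjoint* if they differ at every $i<L$. Throughout, polynomials have degree less than $r$.

A *planted* $t$-pattern is obtained by choosing $f$ uniformly and then choosing a uniform $t$-pattern containing $f$. The next lemma uses the standard character expansion over the dual code, as is done for Reed–Solomon codes in [5].

**Lemma 2.4.** *For $1\le t\le q$, the total variation distance between a planted and a uniform $t$-pattern is at most $\frac12\sqrt{(q/t)^L(q-1)^{-r}}$.*

*Proof.* The density of the planted distribution with respect to the uniform one is
$$Z(W)=(q/t)^L\Pr_f[W\text{ contains }f].$$
For independent uniform $f,f'$ we have $\mathrm E Z^2=\mathrm E_{f,f'}\prod_{i<L}\phi(f(i)-f'(i))$, where $\phi(0)=\frac qt$ and $\phi(z)=\frac{q(t-1)}{t(q-1)}$ for $z\ne0$.

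Let $\omega$ be a primitive $q$-th root of unity and let $a=\frac{q-t}{t(q-1)}$. Then $\phi(z)=1+a\sum_{y\ne0}\omega^{yz}$. Since $f-f'$ is uniform, expanding the product gives
$$\mathrm E Z^2=\sum_y a^{|\operatorname{supp}y|}.$$
The sum is over all $y\in\mathbb F_q^L$ with $\sum_i y_ig(i)=0$ for every polynomial $g$.

By interpolation, any $r$ coordinates of such a $y$ are determined by the others. So no nonzero $y$ has support size at most $r$, and at most $(q-1)^{w-r}$ of them have a given support of size $w>r$. Therefore
$$\mathrm E(Z-1)^2\le(q-1)^{-r}\big(1+(q-1)a\big)^L=(q-1)^{-r}(q/t)^L .$$
The distance equals $\frac12\mathrm E|Z-1|$, so the Cauchy–Schwarz inequality finishes the proof. □

**Lemma 2.5. (packing lemma)** *Let $0<\sigma\le\frac13$, $t_0=\lceil\sigma q\rceil$, and $\xi=\sqrt{\sigma^{-L}(q-1)^{-r}}$. For $t_0\le t\le\frac23q$, a uniform $t$-pattern contains $t-t_0$ pairwise disjoint polynomials with probability at least $1-q\xi$.*

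*Proof.* Let $p_t$ be the probability of failure, so $p_{t_0}=0$. For $t>t_0$, take a planted $t$-pattern $W$ with planted polynomial $f$, and put $W_i'=W_i\setminus\{f(i)\}$.

The complements $\mathbb F_q\setminus W_i'$ form a planted $(q-t+1)$-pattern. Both $t$ and $q-t+1$ are at least $\sigma q$. By Lemma 2.4, $W$ is within distance $\xi/2$ of a uniform $t$-pattern, and $W'$ is within distance $\xi/2$ of a uniform $(t-1)$-pattern.

Every packing in $W'$ extends by $f$ to a packing in $W$. Hence $p_t\le p_{t-1}+\xi$. □

### 2.5 Analysis of the reduction.

We use Gap-ETH [13, 21] in the following form. The bound on occurrences comes from the linear-size reduction of [23].

**Hypothesis 2.1. (randomized Gap-ETH)** *There are constants $\eta,c_0\in(0,1)$ and $b\in\mathbb N$ for which the following problem has no bounded-error randomized algorithm with running time $O(2^{c_0M})$. Given $M$ clauses of three literals each, with every variable occurring at most $b$ times, decide whether they are satisfiable or every assignment violates at least $\eta M$ of them.*

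*Proof of Theorem 1.1.* Set
$$\sigma=\frac{\eta}{48(b+2)},\qquad \kappa=\frac{11(b+2)}{\eta},\qquad \epsilon_0=\frac1{2\kappa},\qquad \rho=\kappa\epsilon,\qquad r=\Big\lfloor\frac{m}{18\kappa^2\lambda_1}\Big\rfloor .$$
If $\lambda$ is large enough, then $r\ge5$, and Lemma 2.3 with $\gamma=\epsilon/3$ proves part (a) for $\Delta_{\rho,r}$.

For part (b), take a formula with $M$ clauses, where $M$ is large in terms of $\epsilon$ and $m$. For a prime $q$ define
$$g=\lfloor q/3\rfloor,\qquad L=\Big\lfloor\frac{r\log q}{2\log(1/\sigma)}\Big\rfloor,\qquad N=gL .$$
Choose the least prime with $N\ge M$. By Bertrand's postulate, $N\le3M$ for large $M$. Also $r\le L\le q$. We build an instance in four steps.

1. Add satisfiable clauses on new variables until there are $N$ clauses.
2. Form the usual graph with one triangle of literals per clause and an edge between any two complementary literals. It has $3N$ vertices and maximum degree at most $b+2$.
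3. Split the clauses into $L$ groups of $g$ clauses. Independently for each $i<L$, map the $3g$ vertices of group $i$ into the line $\{i\}\times\mathbb F_q$ by a uniformly random injection.
4. Let $P$ be the set of images of the edges, and let $k=2g$.

Thus $n=|P|\le\frac92(b+2)M$. Put $\tau=n+\rho\eta M/4$, so that $\tau\le5(b+2)M$. The following two claims separate the cases.

**Claim 2.1.** *If the formula is satisfiable, then $opt_k(P)\le\tau$ with probability $1-o(1)$.*

*Proof.* Independently of the injections, fix a satisfying assignment and one true literal in each clause. The other $2N$ vertices form a vertex cover with exactly $k$ vertices in each group. Its image is a uniform $k$-pattern.

The choice of $L$ gives $\sigma^{-L}\le q^{r/2}$. Since $r\ge5$,
$$q\xi\le q^{1+r/4}(q-1)^{-r/2}=o(1).$$
By Lemma 2.5, with probability $1-o(1)$ there are $k-t_0$ polynomials passing through all but $t_0L$ vertices of the cover.

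For large $q$ we have $t_0\le4\sigma g$. So at most $4\sigma(b+2)N\le\eta M/4$ pairs of $P$ are not hit. These cost $1+\rho$ each, and all others cost 1. □

**Claim 2.2.** *If every assignment violates at least $\eta M$ clauses, then $opt_k(P)>(1+\epsilon)\tau$ for every choice of the injections.*

*Proof.* Consider any $k$ centers. The polynomials among them pass through at most $kL=2N$ vertices. Let $u$ be the number of edges they do not hit.

From the at least $N$ remaining vertices, delete one endpoint of each of these edges. This leaves an independent set of size at least $N-u$. Its literals are consistent and lie in distinct clauses, so some assignment violates at most $u$ clauses. Hence $u\ge\eta M$.

A center that is a pair can serve only itself at a cost below $1+\rho$, and so saves at most 2. Since $k=2N/L=o(M)$, the total cost is at least
$$n+\rho\eta M-2k\ \ge\ \tau+\tfrac12\rho\eta M\ =\ \tau+\tfrac{11}2(b+2)\epsilon M\ >\ (1+\epsilon)\tau .\qquad\square$$

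*Proof of Theorem 1.1 (continued).* Run a $(1+\epsilon)$-approximation algorithm and accept if its solution costs at most $(1+\epsilon)\tau$. By the claims, a constant number of repetitions decides the problem of Hypothesis 2.1 with bounded error.

The instance is built in time polynomial in $M$. Moreover,
$$3M\ge N=\tfrac12kL=\Omega(mk\log k),$$
with a constant that depends only on $\eta$ and $b$. For a sufficiently small $c$, independent of $\epsilon$, $\delta$, and $m$, we get $k^{cmk}\le2^{c_0M/2}$. An algorithm as in part (b) would thus contradict the hypothesis. □

## 3 Lower bounds for black-box algorithms

In both constructions the input is a set $V$ of $n$ *items*. All other objects are called *hubs*.

### 3.1 Randomized algorithms.

*Proof of Theorem 1.2.* Let $\rho=2\epsilon\le\frac15$, let $r=\lfloor c_1m\rfloor$ for a small absolute constant $c_1$, and let $n=\lceil3kr/\epsilon\rceil$. Give each item $v$ an independent uniform color $\chi(v)\in\{1,\dots,k\}$.

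There is a *decoy* hub $h_T$ for every $r$-element set $T\subseteq V$, and a *hidden* hub $o_j$ for every color $j$. Set $\mathrm D(v,h_T)=1$ for $v\in T$, and $\mathrm D(v,o_j)=1$ for $\chi(v)=j$. Every other nonzero distance is 2 if it involves a hidden hub, and $1+\rho$ otherwise. The oracle returns the first optimal 1-median in a fixed order that lists the hidden hubs last.

We first check (b) for every coloring. By Sauer's lemma, a union of three families of VC dimension at most $d$ has VC dimension $O(d+1)$. So we may treat the three kinds of centers separately.

- Balls around hidden hubs, of radius 1 or $1+\rho$, are pairwise disjoint.
- Unit balls around decoys have $r+1$ elements.
- A unit ball around an item contains just one hidden hub. If these balls shatter $d\ge2$ objects, one of the objects is therefore an item or a decoy. It lies in at most $r$ of these balls, so $2^{d-1}\le r$.
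- A ball of radius $1+\rho$ around an item or a decoy consists of all items, all decoys, and at most one hidden hub.

Thus $d_1=O(r)$ and $d_2=O(1)$. Since $\rho/\gamma=6$, Lemma 2.2 applies if $c_1$ is small and $\lambda$ is large. We may also assume $r\ge8$.

The hidden hubs give a solution of cost $n$. A solution without hidden hubs costs at least $(1+2\epsilon)(n-kr)>(1+\epsilon)n$. So a successful algorithm must obtain a hidden hub from the oracle.

**Claim 3.1.** *Fix a multiset $S$ of items and decoys. With probability at least $1-k^{1-r/2}$ over the coloring, $\Gamma(S)$ is not hidden.*

*Proof.* Order the items $v_1,\dots,v_n$ by their multiplicities $w_1\ge\dots\ge w_n$ in $S$. Put $w_{n+1}=0$ and $T=\{v_1,\dots,v_r\}$. Fix a color $j$, and let $Y_\ell$ count the indices $i\le\ell$ with $\chi(v_i)\ne j$.

Decoys are closer to $h_T$ than to $o_j$. Summation by parts over the items therefore gives
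$$\mathrm D(S,o_j)-\mathrm D(S,h_T)\ \ge\ \sum_{\ell=1}^n(w_\ell-w_{\ell+1})\big(Y_\ell-\rho\max\{\ell-r,0\}\big).$$
If $\Gamma(S)=o_j$, the left side is negative. Then $\rho\ell-Y_\ell>\rho r$ for some $\ell$.

Let $\Lambda=k^{1/(2\rho)}$. The variable $\Lambda^{\rho\ell-Y_\ell}$ is a product of $\ell$ independent factors, each with mean at most
$$\Lambda^\rho\Big(\frac1k+\frac1\Lambda\Big)\le k^{-1/2}+k^{-2}<1 .$$
So these variables form a nonnegative supermartingale starting at 1. By the maximal inequality, it ever exceeds $\Lambda^{\rho r}=k^{r/2}$ with probability at most $k^{-r/2}$. Now sum over $j$. □

*Proof of Theorem 1.2 (continued).* Suppose the algorithm makes at most $Q$ calls, and fix its random bits. Run it for up to $Q$ calls on the space without hidden hubs. This run does not depend on $\chi$.

The true run agrees with it until a hidden hub is returned. By Claim 3.1, this happens with probability at most $Qk^{1-r/2}$. Averaging over the random bits gives $Q\ge\frac23k^{r/2-1}\ge k^{r/4}$. □

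### 3.2 An upper bound on the number of calls.

The next proposition shows that Theorem 1.2 is tight for fixed $\epsilon$. It also shows that counting calls cannot give the bound of Theorem 1.1. The proof adapts the distance sampling argument of Bhattacharya, Jaiswal, and Kumar [6].

**Proposition 3.1.** *Let $k\ge2$ and $0<\epsilon\le1$. For metrics having the $[\frac\epsilon3,\frac12]$-sampling property with sample size $m$, a randomized black-box algorithm computes a $(1+\epsilon)$-approximation with $(k/\epsilon)^{O(m)}$ calls.*

*Proof.* By exhaustive search, find the best set $A$ of at most $k$ centers within $P$. By the triangle inequality, $\Phi=\mathrm D(P,A)\le2\,opt_k(P)$. If $\Phi=0$, return $A$.

Otherwise let $\alpha=\frac\epsilon{10k}$. Draw $\lceil2m/\alpha\rceil$ points independently, choosing $p$ with probability $\mathrm D(p,A)/\Phi$. Call $\Gamma$ on every multiset of size $m$ over these points and $A$. There are $(O(k/\epsilon))^m$ such multisets. Repeat this for $O(\log k)$ rounds, and return the best $k$ of all answers.

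Consider an optimal cluster $P_j$. Call $p\in P_j$ *far* if $\mathrm D(p,A)\ge\alpha\Phi/|P_j|$. Move all other points of $P_j$ to their nearest point of $A$, and call the resulting multiset $P_j'$. This changes the cost of any center by at most $\alpha\Phi$.

Each far point is drawn with probability at least $\alpha/|P_j|$. So we can couple each draw as follows. With probability $\alpha$ it is marked with a uniform point $p$ of $P_j$, and it equals $p$ if $p$ is far.

With probability at least $\frac12$, at least $m$ draws are marked. The first $m$ marks then give a sample of $P_j'$ on which $\Gamma$ is called. Hence each round, with probability at least $\frac14$, finds a center whose cost for $P_j$ is at most $(1+\frac\epsilon3)\,opt_1(P_j)+3\alpha\Phi$.

After all rounds, every cluster has such a center with probability at least $\frac23$. The total cost is at most $(1+\frac\epsilon3+6k\alpha)\,opt_k(P)\le(1+\epsilon)\,opt_k(P)$. □

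### 3.3 Deterministic algorithms.

An adversary would like to answer a call on a set $U$ of items with a hub that is close only to $U$. This can violate (b). If the algorithm asks about all $m$-element subsets of a moderately large set, most answers must be good for that whole set.

The next lemma enlarges each $U$ just enough to prevent this. Its counting argument is related to the halving algorithm [19] and to the fingerprints of the hypergraph container method [4, 24].

**Lemma 3.1. (online containers)** *Let $B>1$, let $r,s\ge1$ be integers, and let $U_1,\dots,U_Q\subseteq V$ have size at most $s$, where $Q\le B^r$. There are sets $K_t$ with $U_t\subseteq K_t\subseteq V$ and $|K_t|\le(r+2)s^{r+1}B$ such that:*

*a) $K_t$ is determined by $U_1,\dots,U_t$, $B$, and $r$.*

*b) For every distribution $\mu$ on a finite set $\Delta\supseteq V$ and every $\beta\in(0,1)$, a multiset $S$ of $m$ independent draws from $\mu$ satisfies*
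$$\Pr\big[\exists t:\ S\cap V\subseteq U_t\text{ and }\mu(V\setminus K_t)>\beta\big]\le\Pr[\mathrm{Bin}(m,\beta)\le r].$$

*Proof.* For a sequence $w\in V^j$, let $d_t(w)$ be the number of indices $t'\le t$ such that $U_{t'}$ contains all entries of $w$. Call $w$ *light at time $t$* if $d_t(w)\le B^{r-j}$. The empty sequence is always light. No sequence in $U_t^{r+1}$ is light at time $t$. Define
$$H_t(w)=\{v\in V\mid wv\text{ is not light at time }t\}.$$
This set grows with $t$. If $w$ is light at time $t$, then $|H_t(w)|\le sB$, because $\sum_vd_t(wv)\le s\,d_t(w)$.

Let $K_t$ be the union of $U_t$ and all sets $H_t(w)$, where $w$ is a sequence over $U_t$ of length at most $r$ that is light at time $t$. This gives (a) and the size bound.

For (b), call $t$ *bad* if $\mu(V\setminus K_t)>\beta$. For a sequence $w$ of length at most $r$, let $t(w)$ be the *last* bad time $t$ at which $w$ is a light sequence over $U_t$. Put $F(w)=V\setminus H_{t(w)}(w)$. If there is no such time, put $F(w)=\Delta$. In both cases $\mu(F(w))>\beta$, and $F$ does not depend on the sample.

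Scan the sample, starting with $w$ empty. Append the current point to $w$ if it lies in $F(w)$, and stop when $w$ has length $r+1$. Each scanned point is appended with conditional probability at least $\beta$. So $w$ fails to reach length $r+1$ with probability at most $\Pr[\mathrm{Bin}(m,\beta)\le r]$.

Now suppose $S\cap V\subseteq U_t$ for some bad $t$. We show by induction that $w$ is always a sequence over $U_t$ that is light at time $t$. If this holds for $w$, then $t(w)$ exists and $t(w)\ge t$. An appended point $v$ therefore lies in
$$V\setminus H_{t(w)}(w)\subseteq V\setminus H_t(w).$$
So $wv$ is light at time $t$, and $v\in S\cap V\subseteq U_t$. It follows that $w$ never reaches length $r+1$. □

*Proof of Theorem 1.3.* Let $s=s(n)$, and set
$$\zeta=\frac{\theta\gamma}{100},\qquad \rho=\epsilon+3\zeta,\qquad \beta=\Big(1-\frac\theta2\Big)\frac\gamma\epsilon,$$
$$r=\Big\lceil\frac{(1-\theta)\gamma m}\epsilon\Big\rceil+1,\qquad B=\frac{\zeta n}{(r+2)s^{r+1}} .$$
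Then $B^r=n^{r-o(1)}$, which exceeds $n^{(1-\theta)\gamma m/\epsilon}$ for large $n$. We answer up to $B^r$ calls so that the algorithm holds no $(1+\epsilon)$-approximate 1-median.

There is one hidden hub $o$. At the $t$-th call $S_t$, let $U_t$ be the set of items in $S_t$. Take $K_t$ from Lemma 3.1, so that $|K_t|\le\zeta n$, and create a new hub $h_t$.

Distinct hubs are at distance 1, and distinct items are at distance 2. For an item $v$, set $\mathrm D(v,o)=1+\zeta$ and
$$\mathrm D(v,h_t)=\begin{cases}1+\zeta& v\in U_t,\\ 1+2\zeta& v\in K_t\setminus U_t,\\ 1+\rho& v\notin K_t.\end{cases}$$
Define $a(y)=1$ for hubs and $a(y)=1+\zeta$ for items. Then
$$\mathrm D(y,x)\ge a(y)\ge\mathrm D(y,o)\qquad\text{for all }x\ne y. \tag{3.1}$$

The hub $h_t$ has distance $a(y)$ from every $y\in S_t$. By (3.1), the best center in $S_t\cup\{h_t\}$ is optimal for $S_t$, whichever hubs are created later. We return it, and we answer a repeated call as before. In particular, $o$ is never returned.

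We have $opt_1(V)\le(1+\zeta)n$. Every $h_t$ costs at least
$$(1+\rho-\zeta)n=(1+\epsilon+2\zeta)n>(1+\epsilon)(1+\zeta)n .$$
Every item costs $2(n-1)$, which also exceeds $(1+\epsilon)(1+\zeta)n$ for large $n$. It remains to show that the finite metric built in this way is a legal input, wherever the construction stops.

**Claim 3.2.** *The metric satisfies condition (b) for all optimal 1-medians of the sample.*

*Proof.* Let $\mu$ come from any multiset of items and hubs, and let $x^*$ be optimal for $\mu$. By Lemma 2.1 we may assume $\mathrm D(\mu,x^*)\ge\frac14$. Consider three events for the sample $S$:

1. $\mathrm D(\hat\mu,x^*)\le\mathrm D(\mu,x^*)+\zeta$.
2. $\mathrm D(\mu,x)\le\mathrm D(\hat\mu,x)+\zeta$ for all $x\in S$.
3. $\mu(V\setminus K_t)\le\beta$ for all $t$ with $S\cap V\subseteq U_t$.

By Hoeffding's inequality, the first two fail with probability at most $(m+1)e^{-\Omega(\zeta^2m)}$. For the second, we condition on one draw and use the other $m-1$, which introduces a bias of at most $2/m\le\zeta/2$.

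Since $\beta m-r\ge\theta\gamma m-2\ge\zeta m$, Lemma 3.1 shows that the third fails with probability at most $e^{-2\zeta^2m}$. For large $\lambda$, all three hold with probability at least $1-\delta$.

Assume they hold, and let $x$ be optimal for $S$. If $x\in S$, then
$$\mathrm D(\mu,x)\le\mathrm D(\mu,x^*)+2\zeta\le(1+\gamma)\,\mathrm D(\mu,x^*).$$

If $x\notin S$, then (3.1) and optimality force $\mathrm D(y,x)=a(y)$ for all $y\in S$. No item has this property. So either $x=o$, or $x=h_t$ with $S\cap V\subseteq U_t$. In both cases
$$\mathrm D(\mu,x)\le1+2\zeta+\rho\beta\le1+\gamma-45\zeta\le(1+\gamma)(1-\zeta).$$
Finally,
$$\mathrm D(\mu,x^*)\ge\mathrm D(\hat\mu,x^*)-\zeta\ge\mathrm D(\hat\mu,x)-\zeta\ge1-\zeta .$$
This proves the claim, and with it Theorem 1.3. □

## 4 Generalization and Discussion

Section 4 of [1] introduces a weaker sampling property, in which $\Gamma(S)$ may be a short list of candidates. Our metrics have this property with lists of length one, so the lower bounds apply to it as well.

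The reduction of Section 2 also applies to maximum $k$-coverage in set systems of bounded VC dimension, for which a parameterized approximation scheme is known [3]. Take $P$ as the universe and, for each polynomial over $\mathbb F_q$, the set of pairs it hits. This system has VC dimension $O(r)$, and the proofs of Claims 2.1 and 2.2 give a constant gap in coverage. Hence, under randomized Gap-ETH, there is a constant $\epsilon_1>0$ such that for every sufficiently large fixed $d$, a $(1-\epsilon_1)$-approximation in VC dimension $d$ requires time $k^{\Omega(dk)}$.

Three questions remain open. First, our randomized lower bounds have $\log k$ in the exponent, while the upper bounds also contain $\log\frac1\epsilon$. We do not know whether this term is needed when $k$ is much smaller than every fixed power of $1/\epsilon$. Second, non-metric measures can have sample size $o(\epsilon^{-2})$, and our theorems do not cover that range. Third, Theorem 1.1 does not say whether time $2^{O(k)}n^{O(1)}$ is possible in Euclidean space for fixed $\epsilon$. Under Gap-ETH, such an algorithm would have to use more than the sampling property.
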